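# The Cost of Eliminating Division from Probabilistic and Causal Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how long a formula with summation operators must be to define an identifiable causal effect exactly, using only the observed binary random variables. In the quantifier-free language of van der Zander, Bläser, and Liśkiewicz (2023), which has conditional probabilities but no other division, the effect in the napkin graph with $m$ covariates requires length $2^m/9$. Without conditional probabilities, even back-door adjustment is hard, and it stays hard if we add $r$ alternating blocks of quantifiers over real scalars: the shortest definition has length $2^{m/(r+1)}$ up to a factor $O(m^2)$, for every $r<m$. This follows from a general trade-off between degree and quantifiers in first-order formulas over the reals. In contrast, with subtraction and nested division, every identifiable effect in a graph on $n$ binary variables has a formula of length $O(n^3)$ that is valid for all strictly positive distributions. All bounds are unconditional.

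## 1 Introduction

Formal languages for probability and causality turn inference tasks into decision problems. Such a translation is efficient only if the statements of interest have short formulas. For this reason, van der Zander, Bläser, and Liśkiewicz [2023] added a summation operator to the standard languages. They proved that satisfiability then becomes complete for a new class, $\mathtt{succ}\exists\mathbb R$.

Let $\mathbf Z=(Z_1,\dots,Z_m)$ be binary covariates. In the graph $\mathcal B_m$, with the edge $X\to Y$ and edges from every $Z_i$ to $X$ and $Y$, their language expresses back-door adjustment with $O(m)$ symbols:

$$
\mathbb P(Y{=}1\mid do(X{=}1))=\sum_{\mathbf z}\mathbb P(Y{=}1\mid X{=}1,\mathbf z)\,\mathbb P(\mathbf z).\tag{1}
$$

Other effects involve quotients that are not conditional probabilities. The best-known example is the napkin graph [Pearl and Mackenzie, 2018],

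$$
W\to R\to X\to Y,\qquad W\leftrightarrow X,\qquad W\leftrightarrow Y .
$$

Let $\mathcal N_m$ be this graph with every $Z_i$ added as a parent of all four nodes. Then

$$
\mathbb P(Y{=}1\mid do(X{=}1))=\sum_{\mathbf z}\mathbb P(\mathbf z)\,
\frac{\sum_w\mathbb P(X{=}1,Y{=}1\mid R{=}0,w,\mathbf z)\,\mathbb P(w\mid\mathbf z)}
{\sum_w\mathbb P(X{=}1\mid R{=}0,w,\mathbf z)\,\mathbb P(w\mid\mathbf z)} .\tag{2}
$$

The language has no division symbol. Its authors remark that a divisor can be moved to the other side of an equation at almost no cost. This works for a single quotient, but (1) and (2) each contain $2^m$ different divisors. We ask whether any other method can remove them, for example cancellation, case distinctions, or quantified real numbers.

**Our Contribution.** We compare three languages, all with summation, subtraction, arbitrary real constants, and Boolean combinations of inequalities:

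- $\mathcal L_{poly}$ has only unconditional probabilities. Its extension by at most $r$ blocks of quantifiers over real scalars is $\mathcal L^r_{poly}$.
- $\mathcal L_{cond}$ adds conditional probabilities of arbitrary events to $\mathcal L_{poly}$, as in [van der Zander et al., 2023].
- $\mathcal L_{div}$ adds unrestricted division.

A formula $\varphi(t)$ about the observed variables *defines* an effect if, in every model of the graph with a strictly positive distribution, the effect is the only $t\in(0,1)$ that satisfies $\varphi$. For $\mathcal B_m$ and $\mathcal N_m$, the effect is always $\mathbb P(Y{=}1\mid do(X{=}1))$.

**Theorem 1.1 (Main).** *Let all observed variables be binary.*

1. *For $0\le r<m$, every formula of $\mathcal L^r_{poly}$ that defines the effect in $\mathcal B_m$ has length at least $\frac12\,2^{m/(r+1)}$. Length $O(m^2\,2^{m/(r+1)})$ suffices.*
2. *Every formula of $\mathcal L_{cond}$ that defines the effect in $\mathcal N_m$ has length at least $2^m/9$. Length $O(m^2\,2^m)$ suffices.*
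3. *Every identifiable effect $\mathbb P(\mathbf y\mid do(\mathbf x))$ in a graph with $n$ observed variables equals, on strictly positive distributions, a term of $\mathcal L_{div}$ of length $O(n^3)$.*

Part 2 shows that the language of van der Zander et al. cannot define the napkin effect much more briefly than by listing all $2^m$ strata. Part 3 shows that division removes this obstacle for every identifiable effect. By part 1, real quantifiers can replace the divisions in (1) at polynomial cost, but $\Theta(m/\log m)$ alternations are necessary and sufficient for this.

**Quantifiers over the Reals.** Classical lower bounds for real formulas compare degrees or count solutions [Davenport and Heintz, 1988; Basu et al., 1996]. They give almost nothing here. The function in (1) has degree $O(2^m)$, and one block of $O(m)$ existential quantifiers already reaches this degree by repeated squaring.

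We use a different measure: the dimension of a family of low-degree polynomials that supplies all gradients of a given function. A block of $k$ quantifiers multiplies this measure by only $O(k)$. The resulting trade-off (Theorem 5.1) does not depend on the number of atoms, their coefficients, or their degree in the quantified variables. Its form resembles Håstad's [1986] depth trade-off for parity, but the proof is geometric.

**Previous Work on Languages with Summation.** Ibeling et al. [2024] and Dörfler et al. [2025] extended the complexity results of van der Zander et al. Ibeling et al. [2023] compared the expressive power of probabilistic languages without summation. Lodato et al. [2026] analyzed where ratios arise in the output of the ID algorithm [Shpitser and Pearl, 2006]. Our lower bounds concern all defining formulas, however they are obtained.

The closest work is that of Bläser et al. [2024]. They note that clearing denominators under exponential sums makes expressions too large, and they prove by a separate reduction that satisfiability remains $\mathtt{succ}\exists\mathbb R$-complete without conditioning. Their observation concerns one method of elimination, and Theorem 1.1 rules out every method that preserves equivalence. They also conjecture that the existential theory of the reals is easier with exponential sums than with exponential products. Corollary 6.3 proves the counterpart of this conjecture for definability.

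The table summarizes our bounds, with factors $O(m^2)$ suppressed in the exponential entries.

| Language | Effect | Shortest definition | Source |
|---|---|---|---|
| $\mathcal L^r_{poly}$ | back-door | $2^{m/(r+1)}$ | Thm. 1.1(1) |
| $\mathcal L_{cond}$ | back-door | $O(m)$ | Eq. (1) |
| $\mathcal L_{cond}$ | napkin | $2^m$ | Thm. 1.1(2) |
| $\mathcal L_{div}$ | any identifiable effect | $O(n^3)$ | Thm. 1.1(3) |

Several ingredients of the proofs are borrowed. Lemma 4.2 rests on the projection formula of Bolte et al. [2007], used for value functions as in [Pauwels, 2023]. Lemma 4.3 is related to the compact approximations of Gabrielov and Vorobjov [2009]. Lemma 5.2 adapts the singular-locus argument of Kumar [2019]. Proposition 6.2 uses partial derivatives [Nisan and Wigderson, 1997], applied to multiples of a monomial as in [Forbes et al., 2016]. Proposition 3.3 uses an identity of Hua [1949].

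**Structure of the Paper.** Section 2 fixes notation, and Section 3 states the upper bounds. Section 4 introduces our measure, and Section 5 derives the trade-off. Section 6 proves the lower bounds. The appendix contains the proofs omitted from Sections 2 and 3.

## 2 Preliminaries

**Syntax.** An *event* is a Boolean combination of atoms $V{=}a$, where $V$ is an observed variable and $a$ is $0$, $1$, or a dummy variable. The terms of $\mathcal L_{poly}$ are

$$
e::=\mathbb P(\delta)\ \mid\ c\ \mid\ y\ \mid\ e+e'\ \mid\ e\cdot e'\ \mid\ \textstyle\sum_a e ,
$$

where $\delta$ is an event, $c$ a real constant, $y$ a real variable, and $a$ a dummy variable ranging over $\{0,1\}$. Real variables cannot be indexed by dummy variables. The language $\mathcal L_{cond}$ also has terms $\mathbb P(\delta\mid\delta')$, and $\mathcal L_{div}$ further has terms $e/e'$. The probabilities in a term are its *primitives*.

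Formulas are Boolean combinations of inequalities $e\le e'$. A formula of $\mathcal L^r_{poly}$ has, in addition, a prefix of at most $r$ blocks of like quantifiers over $\mathbb R$. *Length* is the number of symbols, with each variable or constant counted as one symbol. The lower bounds hold even if each primitive counts as one symbol.

**Semantics.** A graph is an acyclic directed mixed graph. Its models are the structural causal models with one independent latent variable per bidirected edge and private noise at each node. A model is *positive* if every assignment to the observed variables has positive probability. Primitives are evaluated in the observational distribution. Conditioning on a contradictory event may be forbidden or given a fixed value, and our results hold under either convention.

**Semialgebraic Sets.** We use the following standard facts [Bochnak et al., 1998].

- First-order definable real sets are semialgebraic, and one can choose semialgebraically from a semialgebraic family of nonempty sets.
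- A semialgebraic set has measure zero exactly when it has empty interior. Dimension obeys the usual rules for images and fibers.
- A semialgebraic function on an open set is analytic near almost every point. A real-valued semialgebraic $C^1$ function has finitely many critical values.

We need two consequences, proved in Appendix A.

**Lemma 2.1.** *For every semialgebraic function $g(p,b)$ there is an integer $L\ge1$ with the following property. For each $p$, if $g(p,b)\ne0$ for all small $b>0$, then $|g(p,b)|>b^L$ for all small $b>0$. How small $b$ must be may depend on $p$.*

**Lemma 2.2.** *Let $g(\theta,b)$ be semialgebraic and converge to $g_0(\theta)\in\mathbb R$ as $b\to0^+$, for every $\theta$ in an open box. Then, for almost every $\theta$, each partial derivative of $g$ in $\theta$, of any order, converges to the corresponding derivative of $g_0$.*

## 3 Defining Causal Effects

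**Definition 3.1.** A formula $\varphi(t)$ with one free real variable *defines* an effect in a graph if, in every positive model of the graph and for every $t\in(0,1)$, it is true exactly when $t$ equals the effect.

Replacing $t$ by the interventional primitive gives a causal formula such as (1). The definition may be implicit, so $\varphi$ need not have the form $t=e$.

The following two propositions give the upper bounds in Theorem 1.1. They are proved in Appendix B.

**Proposition 3.2.** *For $0\le r<m$, the effect in $\mathcal B_m$ has a definition of length $O(m^2\,2^{m/(r+1)})$ in $\mathcal L^r_{poly}$. The effect in $\mathcal N_m$ has a definition of length $O(m^2\,2^m)$ in $\mathcal L_{cond}$.*

**Proposition 3.3.** *For every identifiable effect $\mathbb P(\mathbf y\mid do(\mathbf x))$ in a graph on $n$ binary variables, some term of $\mathcal L_{div}$ of length $O(n^3)$ equals the effect in all positive models.*

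Proposition 3.3 does not follow from the running time of the ID algorithm. That algorithm reuses intermediate results, and a term has to repeat them. Our construction uses subtraction to mention each intermediate result only once.

## 4 Real Quantifiers and Gradients

Fix $N,d\ge1$. Let $\mathcal P$ be the vector space of real polynomials of degree at most $d$ in $\theta=(\theta_1,\dots,\theta_N)$. All other variables are collected in a parameter $u$, which ranges over an open semialgebraic set $U$.

**Definition 4.1.** A locally Lipschitz semialgebraic function $v:\mathbb R^N\times U\to\mathbb R$ has *width at most $K$* if there is a semialgebraic set $S\subseteq U\times\mathcal P$ such that:

- **(a)** the part of $S$ over any compact subset of $U$ is compact;
- **(b)** every fiber $S_u\subseteq\mathcal P$ has dimension at most $K$;
- **(c)** for every $u$ and almost every $\theta$, some $q\in S_u$ satisfies $\nabla_\theta v(\theta,u)=\nabla q(\theta)$.

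A polynomial $p(\theta,u)$ of degree at most $d$ in $\theta$ has width $0$, with $S_u=\{p(\cdot,u)\}$. Negation preserves width. The minimum of two functions of width at most $K$ again has width at most $K$, witnessed by the union of the two sets. Indeed, for fixed $u$, the minimum agrees with one of the two functions near almost every $\theta$.

The key step is to bound the effect of maximizing over $k$ real variables.

**Lemma 4.2.** *Let $v$ have width at most $K$. Let $U'$ be open and semialgebraic, and let $\sigma:U'\times[-1,1]^k\to U$ be locally Lipschitz and semialgebraic. Then*

$$
w(\theta,u')=\max_{y\in[-1,1]^k}v(\theta,\sigma(u',y))
$$

*has width at most $K'$, where $K'+2=(k+1)(K+2)$. The same holds for the minimum.*

*Proof.* The function $w$ is semialgebraic and locally Lipschitz. Put

$$
S'_{u'}=\Big\{\sum_{l=0}^k\lambda_lq_l\ :\ y\in[-1,1]^k,\ \ q_0,\dots,q_k\in S_{\sigma(u',y)},\ \ \lambda_l\ge0,\ \ \sum_l\lambda_l=1\Big\}.
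$$

Property (a) holds because continuous images of compact sets are compact. The fibers have dimension at most $k+(k+1)K+k=K'$, which gives (b).

For (c), fix $u'$ and drop it from the notation. Extend $\sigma$ to all $y\in\mathbb R^k$ by first projecting $y$ onto the cube. Write $v(\theta,y)$ and $S_y$ for the composed function and its fibers. Choose semialgebraically a maximizer $\tau(\theta)$ in the cube. It maximizes $v(\theta,\cdot)$ over all of $\mathbb R^k$.

By Fubini's theorem, there is a dense open semialgebraic set $\Omega$ of pairs $(\theta,y)$ on which $v$ is analytic and the condition in (c) holds. Let $\Gamma(\theta)$ consist of all limits $(\xi,\eta)$ of $(\nabla_\theta v,\nabla_yv)$ along sequences in $\Omega$ that tend to $(\theta,\tau(\theta))$. Since $v$ is locally Lipschitz, $\Gamma(\theta)$ is nonempty and compact. We prove three claims.

*Claim 1. If $(\xi,\eta)\in\Gamma(\theta)$, then $\xi=\nabla q(\theta)$ for some $q\in S_{\tau(\theta)}$.*

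Take the polynomials given by (c) along the sequence. By (a), a subsequence converges to a member of $S_{\tau(\theta)}$, and this limit is as required.

*Claim 2. The convex hull of $\{\eta:(\xi,\eta)\in\Gamma(\theta)\}$ contains $0$.*

Otherwise there are $h\in\mathbb R^k$ and $c>0$ with $\langle\eta,h\rangle>c$ throughout $\Gamma(\theta)$. Gradients are locally bounded, so $\langle\nabla_yv,h\rangle>c$ at all points of $\Omega$ near $(\theta,\tau(\theta))$. Almost every line in direction $(0,h)$ has only finitely many points outside $\Omega$. Near $(\theta,\tau(\theta))$, the function $v$ therefore increases at rate at least $c$ along almost all of these lines, and by continuity along all of them. This contradicts the maximality of $\tau(\theta)$.

*Claim 3. For almost every $\theta$, all $(\xi,\eta)\in\Gamma(\theta)$ satisfy*

$$
\nabla w(\theta)=\xi+D\tau(\theta)^{\top}\eta .\tag{3}
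$$

Suppose that this fails throughout an open box on which $w$ and $\tau$ are analytic. Choose semialgebraically a violating pair $(\xi(\theta),\eta(\theta))$. For $b>0$, choose semialgebraically a point $\chi(\theta,b)\in\Omega$ within distance $b$ of $(\theta,\tau(\theta))$ at which $\nabla v$ is within distance $b$ of this pair.

As $b\to0$, we have $\chi\to(\theta,\tau)$ and $v\circ\chi\to w$. By Lemma 2.2, the derivatives in $\theta$ converge as well, for almost every $\theta$. Taking the limit in the chain rule

$$
\nabla_\theta(v\circ\chi)=(D_\theta\chi)^\top\,\nabla v(\chi)
$$

gives (3) for the chosen pair, a contradiction.

By Claim 2 and Carathéodory's theorem in $\mathbb R^k$, there are $k+1$ pairs $(\xi_l,\eta_l)\in\Gamma(\theta)$ and convex weights $\lambda_l$ with $\sum_l\lambda_l\eta_l=0$. Averaging (3) gives $\nabla w(\theta)=\sum_l\lambda_l\xi_l$. By Claim 1, this is the gradient at $\theta$ of a member of $S'_{u'}$. The statement for the minimum follows by negation. ∎

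We now pass from formulas to functions. A function $v(\theta,u,b)$, defined for all real $\theta,u$ and all $b>0$, *represents* a formula $\varphi(\theta,u)$ if the following holds at every $(\theta,u)$. If $\varphi$ is true, then $v>0$ for all small $b$. If $\varphi$ is false, then $v<0$ for all small $b$.

**Lemma 4.3.** *Let $\varphi(\theta,u)$ be a prenex formula with quantifier blocks of sizes $k_1,\dots,k_r$, whose atoms are real polynomial inequalities of degree at most $d$ in $\theta$. Then $\varphi$ is represented by a function of width at most $K$, where*

$$
K+2=2\prod_{i=1}^r(2k_i+2).
$$

*Proof.* The atom $p\ge0$ is represented by $p+b$. If $v$ and $v'$ represent two formulas, then $-v$ represents the negation of the first, and $\min(v,v')$ represents their conjunction. So quantifier-free formulas are represented with width $0$. Since negation costs nothing, it remains to treat one existential block.

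Let $v(\theta,u,y,b)$ represent $\psi(\theta,u,y)$, where $y\in\mathbb R^k$. For an integer $L\geq 1$ chosen below, put

$$
w(\theta,u,b)=\max_{y\in[-1/b,\,1/b]^k}\ \ \min_{\beta\text{ between }b^L\text{ and }b}\ v(\theta,u,y,\beta).
$$

By Lemma 4.2, the minimum multiplies $K+2$ by $2$, and the maximum multiplies it by $k+1$. We check that $w$ represents $\exists y\,\psi$.

If $\psi(\theta,u,y_0)$ holds, then $v(\theta,u,y_0,\beta)>0$ for all small $\beta$. Hence $w>0$ for all small $b$, whatever $L$ is.

Now suppose that $\exists y\,\psi$ is false at $(\theta,u)$, and fix $b\in(0,1)$. For each $y$ there is a $\beta\le b$ with $v(\theta,u,y,\beta)<0$, and the same $\beta$ works in a neighborhood of $y$. The cube $[-1/b,1/b]^k$ is compact, so finitely many values $\beta$ suffice. Thus some $a\in(0,b]$ satisfies

$$
\max_{y\in[-1/b,\,1/b]^k}\ \min_{\beta\in[a,b]}v(\theta,u,y,\beta)<0 .
$$

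Choose $a=a(\theta,u,b)$ semialgebraically. Lemma 2.1 gives a single $L$ such that, at each such $(\theta,u)$, we have $b^L<a$ for all small $b$. With this $L$, we get $w<0$ for all small $b$. ∎

## 5 A Trade-off between Degree and Quantifiers

For a function $G$ that is analytic at $\theta$, let $T_\theta G$ be the homogeneous part of degree $d+1$ of its Taylor series there. A form is *singular* if its first partial derivatives have a common zero in $\mathbb C^N\setminus\{0\}$. By compactness of the unit sphere, a limit of singular forms is singular.

**Theorem 5.1.** *Let $B\subseteq\mathbb R^N$ be an open box, and let $F:B\to(0,1)$ be analytic and semialgebraic, with $T_\theta F$ nonsingular for all $\theta\in B$. Let $\varphi(\theta,t)$ be a prenex formula with quantifier blocks of sizes $k_1,\dots,k_r$ and polynomial atoms of degree at most $d$ in $\theta$. If $\varphi$ is equivalent to $t=F(\theta)$ on $B\times(0,1)$, then*

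$$
N\le 2d\prod_{i=1}^r(2k_i+2).
$$

We first show that a small family of gradients forces singularity.

**Lemma 5.2.** *Let $G:B\to\mathbb R$ and $S\subseteq\mathcal P$ be semialgebraic, with $d\cdot\dim S<N$. Suppose that for almost every $\theta$ some $q\in S$ satisfies $\nabla G(\theta)=\nabla q(\theta)$. Then $T_\theta G$ is singular for almost every $\theta$.*

*Proof.* Choose such polynomials $q_\theta$ semialgebraically. Near almost every point $\theta^*$, both $G$ and the map $\theta\mapsto q_\theta$ are analytic, and this map has constant rank $\rho\le\dim S$. By the constant rank theorem, its fiber through $\theta^*$ is locally the zero set of analytic functions $\gamma_1,\dots,\gamma_\rho$ that are part of a coordinate system.

For each index $z$, the function $\partial_zG-\partial_zq_{\theta^*}$ vanishes on this fiber. Hence there are analytic functions $h_{z,i}$ with

$$
\partial_zG-\partial_zq_{\theta^*}=\sum_{i=1}^\rho\gamma_i\,h_{z,i}.
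$$

Compare the homogeneous parts of degree $d$ in $\theta-\theta^*$. On the left we obtain $\partial_zT_{\theta^*}G$, because $\partial_zq_{\theta^*}$ has degree less than $d$. Since $\gamma_i(\theta^*)=0$, on the right we obtain a member of the ideal generated by the homogeneous parts of the $\gamma_i$ of degrees $1,\dots,d$.

These are at most $\rho d<N$ forms of positive degree, so they have a common zero in $\mathbb C^N\setminus\{0\}$. All first partial derivatives of $T_{\theta^*}G$ vanish there. ∎

*Proof of Theorem 5.1.* Let $v(\theta,t,b)$ represent $\varphi$, with $K$ as in Lemma 4.3 and with fibers $S_{t,b}$. Suppose for a contradiction that $d(K+2)<N$. We approximate the graph of $F$ by level sets of $v_b=v(\cdot,\cdot,b)$.

*Choosing the level.* Let $E_b\subseteq\mathbb R^{N+1}$ be the closure of the set where $v_b$ is not $C^1$ or the condition in (c) fails. It has dimension at most $N$. Therefore all but finitely many numbers $c$ have both of the following properties:

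- the set $E_b\cap\{v_b=c\}$ has dimension less than $N$;
- $c$ is not a critical value of $v_b$ outside $E_b$.

Apply Lemma 2.1 to $v$ to obtain $L$, and choose semialgebraically such a number $c(b)\in(0,b^L)$. For $\theta\in B$, put

$$
F_b(\theta)=\min\{t\ge F(\theta):v_b(\theta,t)=c(b)\},
$$

and put $F_b(\theta)=0$ if this set is empty.

Fix $\theta$ and $0<\varepsilon<1-F(\theta)$. For all small $b$, we have $v_b(\theta,F(\theta))>b^L>c(b)$ and $v_b(\theta,F(\theta)+\varepsilon)<0$. By the intermediate value theorem, $F_b(\theta)\to F(\theta)$.

*The gradients of $F_b$.* Fix $b$. At almost every $\theta$ where the minimum exists, it exists throughout a neighborhood, $F_b$ is analytic, and $(\theta,F_b(\theta))\notin E_b$. Differentiating $v_b(\theta,F_b(\theta))=c(b)$ gives

$$
\nabla_\theta v_b+(\partial_tv_b)\,\nabla F_b=0 .
$$

The full gradient of $v_b$ is nonzero at this point, so $\partial_tv_b\ne0$. Thus $\nabla F_b(\theta)$ is the gradient at $\theta$ of a member of

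$$
\{\mu q:\ \mu,t\in\mathbb R,\ q\in S_{t,b}\}.
$$

This set has dimension at most $K+2$. It contains $0$, so it also supplies the gradient where $F_b$ vanishes locally. By Lemma 5.2, $T_\theta F_b$ is singular for almost every $\theta$.

*Taking the limit.* The exceptional pairs $(\theta,b)$ lie in a semialgebraic null set. So for almost every $\theta$, the form $T_\theta F_b$ is singular for all small $b$. By Lemma 2.2, for almost every $\theta$ these forms converge to $T_\theta F$. Hence $T_\theta F$ is singular, a contradiction. ∎

## 6 Proof of the Main Theorem

In view of Propositions 3.2 and 3.3, only the two lower bounds remain. Let $N=2^m$. In both proofs, $\mathbf Z$ is uniform, there is one parameter $\theta_{\mathbf z}$ per stratum, and the observational distribution is affine in $\theta$.

**Proposition 6.1.** *If a formula of $\mathcal L^r_{poly}$ of length $s$ defines the effect in $\mathcal B_m$, then $(2s)^{r+1}\ge2^m$.*

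*Proof.* For $\theta\in B=(\frac12,1)^N$, consider the positive model with

$$
\mathbb P(X{=}1\mid\mathbf z)=\theta_{\mathbf z},\qquad
\mathbb P(Y{=}1\mid X{=}1,\mathbf z)=\frac1{4\theta_{\mathbf z}},\qquad
\mathbb P(Y{=}1\mid X{=}0,\mathbf z)=\frac12 .
$$

Given $\mathbf z$, the four values of $(X,Y)$ have probabilities $\frac14$, $\theta_{\mathbf z}-\frac14$, and twice $\frac12(1-\theta_{\mathbf z})$. So every unconditional probability is affine in $\theta$. The effect is

$$
F(\theta)=\frac1{4N}\sum_{\mathbf z}\frac1{\theta_{\mathbf z}} .
$$

Expand all summations in the formula. This does not increase degrees, so its atoms become polynomials of degree at most $d=s$ in $\theta$. Every quantifier block has at most $s-1$ variables.

In local coordinates $\zeta$, we have $T_\theta F=\sum_{\mathbf z}c_{\mathbf z}\zeta_{\mathbf z}^{d+1}$ with all $c_{\mathbf z}\ne0$. This form is nonsingular. Theorem 5.1 gives $N\le2s\,(2s)^r$. ∎

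Conditional probabilities produce terms of exponential degree, so the napkin graph needs a different argument. We use the fact that the effect has a pole at a complex point where every conditional probability is holomorphic.

**Proposition 6.2.** *If a formula of $\mathcal L_{cond}$ of length $s$ defines the effect in $\mathcal N_m$, then $s\ge2^m/9$.*

*Proof.* *The models.* We describe one stratum, with parameter $\vartheta\in(\frac13,\frac23)$. Let $I$ be the indicator of the event $R=W$. We want $W$ to be a fair coin that is independent of $(I,X,Y)$, with the following joint distribution for the latter:

| | $X{=}1,\ Y{=}1$ | $X{=}1,\ Y{=}0$ | $X{=}0$, each value of $Y$ | total |
|---|---|---|---|---|
| $I=1$ | $1/16$ | $3/16$ | $(4\vartheta-1)/8$ | $\vartheta$ |
| $I=0$ | $1/16$ | $(4\vartheta-1)/16$ | $(4-5\vartheta)/8$ | $1-\vartheta$ |

All entries are positive and affine in $\vartheta$. Let $\pi(i,y)$ be the probability of $X{=}1,Y{=}y$ given $I{=}i$ in this table. Put $\pi(y)=\pi(0,y)+\pi(1,y)$ and

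$$
\alpha=\pi(0)+\pi(1)=\frac{1-\vartheta+\vartheta^2}{4\vartheta(1-\vartheta)}\le\frac78 .
$$

The latent variable $G$ on the edge $W\leftrightarrow X$ takes the values $0,1,\bot$ with probabilities $\alpha/2,\alpha/2,1-\alpha$. The latent variable $H$ on the edge $W\leftrightarrow Y$ takes the value $y\in\{0,1\}$ with probability $\pi(y)/\alpha$. The mechanisms are as follows.

- If $G=\bot$, then $W$ is a fair coin. Otherwise $W=G$ with probability $\pi(1,H)/\pi(H)$, and $W=1-G$ with the remaining probability.
- $R=W$ with probability $\vartheta$, and $R=1-W$ otherwise.
- $X=1$ exactly when $R=G$.
- $Y=H$ if $X=1$, and $Y$ is a fair coin otherwise.

By symmetry $W$ is fair, and $I$ is independent of $(W,G,H)$. Given $W=w$ and $I=i$, the event $X=1$ prescribes the value of $G$, and this value equals $w$ exactly when $i=1$. Hence

$$
\mathbb P(W{=}w,X{=}1,Y{=}y\mid I{=}i)=\frac\alpha2\cdot\frac{\pi(y)}\alpha\cdot\frac{\pi(i,y)}{\pi(y)}=\frac{\pi(i,y)}2 .
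$$

The entries with $X=0$ follow by subtraction, so the model has the desired distribution. Its effect is $\mathbb P(H{=}1)=1/(4(1-\vartheta+\vartheta^2))$.

Now let each of the two latent variables hold an independent copy for every stratum, and let the mechanisms select the copy given by $\mathbf Z$. For $\theta\in B=(\frac13,\frac23)^N$, we obtain a positive model of $\mathcal N_m$ with effect

$$
F(\theta)=\frac1{4N}\sum_{\mathbf z}\frac1{1-\theta_{\mathbf z}+\theta_{\mathbf z}^2}.
$$

*The pole.* Let $\omega$ be a root of $1-\vartheta+\vartheta^2$, and put $\theta^*=(\omega,\dots,\omega)$. The probability of a satisfiable event is a real affine function of $\theta$ that is positive on $B$. On the diagonal it has the form $a+a'\vartheta$ with real $(a,a')\ne(0,0)$. Since $\omega$ is not real, it does not vanish at $\theta^*$. Thus every instance of a primitive is a quotient of affine functions and is holomorphic at $\theta^*$.

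Expand the difference of the two sides of each atom. By induction on the term, the result is a sum of at most $2^s$ products. Each product consists of a constant, a power of $t$, and at most $s$ instances of primitives.

One of these differences, $e(\theta,t)=\sum_{j\le D}e_j(\theta)t^j$ with $e_D\ne0$, must satisfy $e(\theta,F(\theta))=0$ identically. Otherwise we could choose $\theta\in B$ such that no nonzero difference vanishes at $(\theta,F(\theta))$. The formula would then also hold for all $t$ near $F(\theta)$, which is impossible. Clearly $D\ge1$, and as rational functions

$$
e_D=-\sum_{j<D}e_j\cdot(1/F)^{D-j}.
$$

Consider a point near $\theta^*$ at which exactly one coordinate equals $\omega$. There $1/F$ is holomorphic and equal to zero, so $e_D$ vanishes. By continuity, $e_D$ vanishes near $\theta^*$ on each hyperplane $\theta_{\mathbf z}=\omega$. In the coordinates $\zeta=\theta-\theta^*$, the Taylor series of $e_D$ is therefore nonzero and divisible by $\prod_{\mathbf z}\zeta_{\mathbf z}$.

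*Counting derivatives.* Order monomials by degree and then lexicographically, and let $\zeta^\mu$ be the smallest monomial of $e_D$. For a set $J$ of strata, differentiate $e_D$ once in each $\zeta_{\mathbf z}$ with $\mathbf z\in J$. The smallest monomial of the result is $\zeta^\mu/\prod_{\mathbf z\in J}\zeta_{\mathbf z}$. These monomials are distinct, so the $2^N$ derivatives are linearly independent.

On the other hand, $e_D$ is a sum of at most $2^s$ functions $h(\ell_1,\dots,\ell_{2s})$, with $h$ rational and the $\ell_i$ affine. By the chain rule, all derivatives of order at most $N$ of one summand lie in the span of the $\binom{N+2s}{2s}$ functions $(\partial^\kappa h)(\ell_1,\dots,\ell_{2s})$ with $|\kappa|\le N$. The binomial theorem gives $\binom{N+2s}{2s}(1/5)^{2s}(4/5)^N\le1$, so

$$
2^N\le2^s\binom{N+2s}{2s}\le50^s\,(5/4)^N .
$$

Since $(8/5)^9>50$, it follows that $s\ge N/9$. ∎

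This completes the proof of Theorem 1.1. We record a consequence for the product operator $\prod_a$, which is defined analogously to $\sum_a$.

**Corollary 6.3.** *There are quantifier-free, division-free formulas of length $O(m)$ with the operators $\sum$ and $\prod$ whose equivalents in $\mathcal L^r_{poly}$, over the same random variables, all have length at least $\frac12\,2^{m/(r+1)}$.*

*Proof.* Write $p_{\mathbf z}=\mathbb P(X{=}1,\mathbf z)$, and let $[\mathbf z{=}\mathbf z']$ be the equality indicator from Appendix B. The equation

$$
t\prod_{\mathbf z}p_{\mathbf z}=\sum_{\mathbf z}\mathbb P(X{=}1,Y{=}1,\mathbf z)\,\mathbb P(\mathbf z)\prod_{\mathbf z'}\big([\mathbf z{=}\mathbf z']+(1-[\mathbf z{=}\mathbf z'])\,p_{\mathbf z'}\big)
$$

defines the effect in $\mathcal B_m$. Now apply Proposition 6.1. ∎

## 7 Discussion

We have shown that conditioning and general division each make languages with summation exponentially more succinct. Both gaps already occur for textbook identification formulas.

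The lower bounds concern exact definitions over the given random variables. They do not affect the completeness theorem of van der Zander et al., and they do not separate complexity classes. A reduction between satisfiability problems may introduce an indexed array of unknowns that stores all $2^m$ quotients. Theorem 5.1 does show that such an array must be large: an existential definition of (1) of degree $d$ in the probabilities needs at least $2^m/(4d)-1$ real unknowns, however succinctly they are named.

Our bound for quantified formulas excludes conditional probabilities, and our bound for conditional probabilities excludes quantifiers. We leave open whether the napkin effect has a short definition when both conditioning and a constant number of quantifier blocks are available.

## Appendix

### A Missing Proofs in Section 2

**Proof of Lemma 2.1.** Describe the graph of $g$ by a quantifier-free formula. For fixed $p$, multiply those of its polynomials that do not become identically zero. The graph of $g(p,\cdot)$ has empty interior, so this nonzero product $Q(b,g)$ vanishes on it. The degree of $Q$ is at most a number $\Delta$ that does not depend on $p$.

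If $g(p,b)$ is nonzero for small $b$, its Puiseux expansion has a leading term $cb^\rho$ with $c\ne0$. Two distinct monomials $b^ig^j$ and $b^{i'}g^{j'}$ of $Q$ must have the same order in $b$, since the lowest-order terms cancel. Hence $\rho=(i-i')/(j'-j)\le\Delta$, and $L=\Delta+1$ works. ∎

**Proof of Lemma 2.2.** By cylindrical decomposition, almost every $\theta$ lies in a box $B'$ such that $g_0$ is analytic on $B'$ and $g$ is analytic on $B'\times(0,b_0)$ for some $b_0>0$. Subtracting $g_0$, we may assume that $g_0=0$.

For each $\theta\in B'$, the limit of $\partial_zg(\theta,b)$ exists in $[-\infty,\infty]$ by semialgebraicity. Suppose that it is nonzero, say positive, on an open set. Choose positive semialgebraic functions $c(\theta)$ and $b_1(\theta)$ such that $\partial_zg>c(\theta)$ for $b<b_1(\theta)$. On a smaller box both are continuous and bounded below by positive constants.

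Take two points of this box that differ only in coordinate $z$. By the mean value theorem, their values of $g$ stay a fixed distance apart as $b\to0$. This contradicts $g\to0$. So the first derivatives converge almost everywhere, and the higher derivatives follow by induction. ∎

### B Missing Proofs in Section 3

For dummy variables or bits $a,a'$ and any observed variable $V$, put

$$
[a{=}a']=\mathbb P\big((V{=}a)\Leftrightarrow(V{=}a')\big).
$$

Since $V$ is binary, this term is $1$ if $a=a'$ and $0$ otherwise. Products of such terms compare vectors. We may also use a dummy variable $a$ as the number $[a{=}1]$, and write $(-1)^a$ for $1-2[a{=}1]$.

**Proof of Proposition 3.2.** Consider a sum of $k\le2^m$ fractions whose numerators and positive denominators have length $O(m)$. Combine them along a balanced binary tree, using $p/q+p'/q'=(pq'+p'q)/(qq')$. The final denominator has length $O(km)$, and the final numerator has length $O(km^2)$. Applying this to the $2^m$ fractions in (2) proves the claim for $\mathcal N_m$. Applying it to (1) proves the claim for $\mathcal B_m$ when $r=0$.

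For $r\ge1$, split the covariates into $r+1$ groups of at most $h=\lceil m/(r+1)\rceil$ bits, and let $k=2^h$. For an assignment $\mathbf a$ to the first $i$ groups, let $E_i(\mathbf a,t)$ say that $t$ is the sum of the summands of (1) whose stratum extends $\mathbf a$. The entries of $\mathbf a$ may be real variables with values in $\{0,1\}$. A term $e$ is evaluated at such an index by writing

$$
\sum_{\mathbf a'}e(\mathbf a')\prod_l\big(1-(a_l-a'_l)^2\big),
$$

where the product is written out. This adds $O(m)$ symbols. By the first paragraph, $E_r$ is a single equation of length $O(km^2)$ in which $t$ occurs once.

For $i<r$, introduce a vector $\mathbf p$ with one real variable for each assignment $\mathbf c$ to group $i+1$. Let $A_i(\mathbf a,\mathbf p)$ say that $E_{i+1}(\mathbf a\mathbf c,p_{\mathbf c})$ holds for every $\mathbf c$. Here $p_{\mathbf c}$ is selected from $\mathbf p$ by an explicit polynomial of length $O(kh)$. Exactly one vector $\mathbf p$ satisfies $A_i$, so

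$$
E_i(\mathbf a,t)\iff\forall\mathbf p\ \Big(\neg A_i(\mathbf a,\mathbf p)\ \vee\ t=\sum_{\mathbf c}p_{\mathbf c}\Big),\tag{4}
$$

where the last sum is written out.

We express $A_{r-1}$ without quantifiers by letting $\mathbf c$ be a vector of dummy variables and summing the squared errors of $E_r$. Then $E_{r-1}$ has one universal block. For $i<r-1$, we express $A_i$ by quantifying $\mathbf c$ universally over the reals, under the condition that $c_l^2=c_l$ for all $l$. These quantifiers merge with the leading universal block of $E_{i+1}$, so (4) adds just one block.

Thus $E_0$ has $r$ blocks in prenex form. Each step after the first uses its subformula once and adds $O(kh)$ symbols. The total length is $O(km^2)$, and $k\le2\cdot2^{m/(r+1)}$. ∎

**Proof of Proposition 3.3.** We use the fixing form of the ID algorithm [Richardson et al., 2023]. For an identifiable effect and a positive model, it expresses the effect as a sum, over a subset of the variables, of a product of at most $n$ kernels. The remaining variables are set to constants. Each kernel is a positive function of $\mathbf v\in\{0,1\}^n$ that is obtained from $q(\mathbf v)=\mathbb P(\mathbf v)$ by at most $n$ fixing steps. A fixing step divides $q$ by one of its conditionals, so it has the form

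$$
q'=\frac{\alpha\beta}{\gamma},\qquad\alpha=q,\qquad\beta=\sum_{\mathbf v_A}q,\qquad\gamma=\sum_{\mathbf v_{A'}}q,
$$

where the sets $A'\subset A$ depend only on the graph and the query. It suffices to write $q'$ with a single occurrence of $q$ and $O(n)$ further symbols.

Let $\kappa_A$ be the product of the terms $[v_p{=}v'_p]$ over all $p\notin A$. For dummy variables $i,j,l$, define

$$
\Lambda=\sum_{\mathbf v'}\big((1+i)\,\kappa_\emptyset+(1+j)\,\kappa_A+l\,\kappa_{A'}\big)\,q(\mathbf v').
$$

This term contains $q$ once. Its value is $a_{ij}+l\gamma$, where $a_{ij}=(1+i)\alpha+(1+j)\beta>0$. Hua's identity gives

$$
\Big(\sum_l\frac{(-1)^l}{\Lambda}\Big)^{-1}=\Big(\frac1{a_{ij}}-\frac1{a_{ij}+\gamma}\Big)^{-1}=a_{ij}+\frac{a_{ij}^2}{\gamma},
$$

and all denominators here are positive. Moreover,

$$
\sum_{i,j}(-1)^{i+j}a_{ij}=0\qquad\text{and}\qquad\sum_{i,j}(-1)^{i+j}a_{ij}^2=2\alpha\beta .
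$$

Therefore

$$
q'=\frac12\sum_i\sum_j\frac{(-1)^i(-1)^j}{\sum_l(-1)^l/\Lambda}.
$$

This term contains $\Lambda$ once, and hence $q$ once. Each kernel thus has length $O(n^2)$, and the whole term has length $O(n^3)$. ∎
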